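# Learning-Augmented Online Acknowledgment with Optimal Error-Dependent Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online acknowledgment with the maximum-latency objective, where every packet comes with a prediction of the next arrival time. Let $\eta$ be the largest prediction error, in normalized time units. The best known $(1+1/\lambda)$-robust algorithm has competitive ratio $(1+\lambda)/(1-\eta)$ for $\eta\le 1-\lambda$. We give a deterministic algorithm with the same robustness and ratio

$$\max\Big\{\lambda(1+\lambda),\ \min\big\{2,\ \eta+\sqrt{1+\eta^2}\big\}\Big\}$$

on a larger range of errors. The algorithm does not know $\eta$. At every point of this range, its ratio is the best possible for a deterministic algorithm of that robustness, even one that knows $\eta$. In particular, consistency $1$ is compatible with robustness $(3+\sqrt5)/2\approx2.618$. This disproves the claim that the tradeoff $(1+\lambda,1+1/\lambda)$ is Pareto-optimal for the problem.

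We also determine the whole randomized consistency–robustness frontier, which reaches consistency $1$ at robustness about $2.310$, and prove a randomized counterpart of the error-dependent bound.

## 1 Introduction

A receiver saves messages by acknowledging packets in batches, at the price of making them wait. In the maximum-latency model of Dooly et al. (2001), a batch costs a fixed amount plus the waiting time of its oldest packet. Without predictions, the optimal deterministic competitive ratio is $2$.

Anonymous (2026) added next-arrival predictions to this model. Choose units so that one acknowledgment and one unit of latency each cost $1$. The main theorem of that paper states that, for $\lambda\in(0,1)$, the algorithm $\text{Augmented}_{\text{Alarm}}(\lambda)$ satisfies

$$CR(\eta)\le\begin{cases}\dfrac{1+\lambda}{1-\eta}&\text{if }\eta\le1-\lambda,\\[2mm] 1+1/\lambda&\text{otherwise.}\end{cases}\tag{1}$$

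This bound is tight for that algorithm, which treats each gap between arrivals in isolation. However, cost saved on one gap can pay for a mistake on another, and every input contains a final acknowledgment that even the optimum must pay for. Past errors also give a lower bound on $\eta$. Using these facts, we replace the first line of (1) by the exact optimum.

**Contributions.** All ratios are strict, with no additive constant, as in (1).

- We characterize the $R$-robust algorithms, deterministic and randomized, by a condition on a single running budget (Lemma 4.2).
- We give a deterministic algorithm that keeps the second line of (1) and strictly improves the first, for every $\lambda$ and every $\eta\le1-\lambda$ (Theorem 5.1). A matching lower bound holds for all deterministic algorithms of the same robustness (Theorem 5.2).
- We deduce that the optimal deterministic consistency at robustness $R\ge2$ is $\max\{1,R/(R-1)^2\}$ (Corollary 5.3).
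- We determine the randomized frontier (Theorem 6.1) and give a randomized error-dependent bound that is optimal for $\eta\le\min\{1/2,1-\lambda\}$ (Theorem 6.2).
- We show that the deterministic formula does not extend to all errors in general (Proposition 7.1).

For robustness $3$, that is $\lambda=1/2$, the guarantees compare as follows.

| Error $\eta$ | Bound (1) | Theorem 5.1 (deterministic) | Theorem 6.2 (randomized) |
|---|---|---|---|
| $0$ | $1.5$ | $1$ | $1$ |
| $1/4$ | $2$ | $1.281$ | $1.143$ |
| $1/2$ | $3$ | $1.618$ | $1.333$ |

## 2 Related Work

**Online acknowledgment.** The model with predictions, and the division into short and long alarms, are taken from Anonymous (2026). Predictions for this objective also appear in Aminian (2025). Lu et al. (2026) prove the optimal prediction-free ratios $2$ and $e/(e-1)$ for a covering generalization. For the sum of delays, Bamas et al. (2020) use a predicted schedule and Im et al. (2023) use a predicted input.

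**Ski rental with predictions.** Each gap is a ski rental instance. For a single instance, Purohit et al. (2018) obtained the deterministic tradeoff $(1+\lambda,1+1/\lambda)$ and, in the continuous limit, randomized consistency $R\ln\frac{R}{R-1}$ at robustness $R$. Both are optimal for that problem (see Wei & Zhang, 2020). Our randomized alarms use the exponential distributions of Karlin et al. (1994).

Later work treats prediction intervals given in advance (Sun et al., 2023), prescribed error profiles (Elenter et al., 2024), smoothness (Benomar & Perchet, 2025), and strategies tailored to the predicted value (Li et al., 2025).

**Sequences of decisions.** For repeated ski rental, Antoniadis et al. (2021) approach consistency $1$ and robustness $e/(e-1)$ together. They use randomization and $\ell_1$ error, and allow an additive term that grows as these values are approached. Their distributions have atoms at "act now" and "keep waiting", as ours do. Tracking one's own cost against the optimum to enforce robustness is also a known idea. Zuo et al. (2024) use it for data replication, and Harada et al. (2026) maintain a budget of this kind for sum-delay acknowledgment.

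**Our focus.** We find exactly how much budget is needed under strict ratios, and attain the optimal dependence on an unknown $\ell_\infty$ error with no additive loss. The proofs are self-contained.

## 3 Model and Preliminaries

Packets arrive at times $a_1<\dots<a_n$, with $n$ unknown. An acknowledgment covers all pending packets, including one arriving at that instant. It costs $\rho+(1-\rho)w$, where $\rho\in(0,1)$ and $w$ is the longest wait in the batch. We measure cost in units of $\rho$ and time in units of $\rho/(1-\rho)$, so this cost becomes $1+w$. To return to the original units, replace $\eta$ by $\eta(1-\rho)/\rho$ throughout.

**Predictions and error.** The gaps are $g_j=a_{j+1}-a_j$, with $g_n=\infty$. At time $a_j$ the algorithm receives a prediction $y_j\in[0,\infty]$ of $g_j$. (A negative prediction can be rounded up to $0$.) The error is $\max_{j\le n}|y_j-g_j|$, where $|\infty-\infty|=0$. Thus, if the error is finite, $y_j=\infty$ exactly when $j=n$.

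**Performance measures.** $CR(\eta)$ is the supremum of $\mathrm{ALG}/\mathrm{OPT}$ over inputs of error at most $\eta$. Consistency is $CR(0)$ and robustness is $CR(\infty)$. For randomized algorithms, the adversary is oblivious and all costs are expectations.

**Notation.** The *history* at $a_j$ is $(y_i,g_i)_{i<j}$. Given the history and $y_j$, any algorithm has an *alarm* $\tau\in[0,\infty]$, possibly random: the time it waits before acknowledging if nothing arrives. Total latency equals the total time during which some packet is pending. Ignoring useless acknowledgments, a gap of length $g$ therefore costs $g$ if $g\le\tau$, and $1+\tau$ otherwise.

Let $C(g)$ be the expectation of this cost. It is nondecreasing, and

$$C(g)=\Pr[\tau<g]+g-\int_0^g\Pr[\tau<t]\,dt,\qquad C(\infty)=1+\mathbb E\tau. \tag{2}$$

Write $\mathrm{ALG}(j)=C(g_j)$ for the $j$-th alarm, and $\mathrm{OPT}(j)=\min\{g_j,1\}$. These sum to $\mathrm{ALG}$ and $\mathrm{OPT}$. The classical alarm $\tau=1$ has $\mathrm{ALG}(j)\le2\,\mathrm{OPT}(j)$. Finally, $x^+=\max\{x,0\}$.

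## 4 Safe Alarms

Fix a robustness target $R$, with $R\ge2$ in the deterministic setting and $R\ge e/(e-1)$ in the randomized setting. Put $r=R-1$. The *short alarm with budget $b\ge0$* and its maximum cost $K(b)$ are defined as follows.

- **Deterministic:** $\tau=(1-b)^+/r$ and $K(b)=1+(1-b)^+/r$.
- **Randomized:** $\tau$ has distribution function $G_b(t)=\min\{1,(b+r)e^t-r\}$ on $t\ge0$. We set $K(b)=b+R\ln\frac{R}{b+r}$ for $b\le1$, and $K(b)=1$ for $b\ge1$.

In both settings $K$ is continuous, convex and nonincreasing, and $K(0)\le R$. The next two lemmas hold in each setting with its own $K$.

**Lemma 4.1.** *The short alarm with budget $b$ has $C(g)\le b+R\min\{g,1\}$ and $C(\infty)=K(b)$. Conversely, any alarm with $C(g)\le b+Rg$ for all finite $g>0$ has $C(\infty)\ge K(b)$.*

*Proof.* The deterministic short alarm has $\tau\le1$ and $1+\tau\le b+R\tau$, which gives the first claim. For the converse, let $g$ decrease to a finite alarm $\tau$. This gives $1+\tau\le b+R\tau$, so $\tau\ge(1-b)^+/r$.

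In the randomized setting the case $b\ge1$ is trivial. For $b<1$, equation (2) gives $C(g)=b+R\min\{g,T\}$ with $T=\ln\frac R{b+r}\le1$. For the converse, put $H(t)=\Pr[\tau<t]$. By (2),
$$H(g)\le b+rg+\int_0^gH(t)\,dt.$$
Grönwall's inequality yields $H\le G_b$, so $\mathbb E\tau$ is at least that of the short alarm. □

Define

$$D=R-K(0),\qquad c=K(D),\qquad b_j=D+\sum_{i<j}\big(R\cdot\mathrm{OPT}(i)-\mathrm{ALG}(i)\big).$$

The *budget* $b_j$ is a deterministic function of the history, since it uses expected costs. Call an alarm *safe at $b$* if

$$C(g)\le b+Rg\quad\text{for }0<g\le1,\qquad\text{and}\qquad C(\infty)\le b+R-D. \tag{3}$$

As $D\ge0$ and $C$ is nondecreasing, a safe alarm has $C(g)\le b+R\min\{g,1\}$ for all $g$. The short alarm with budget $b\geq 0$ is safe at $b$, because $K(b)\le K(0)=R-D$.

**Lemma 4.2.** *An algorithm is $R$-robust if and only if, after every history and for every prediction, its alarm is safe at the current budget $b_j$. In that case $b_j\ge0$, and the alarm has $C(\infty)\ge K(b_j)$. In particular, every $R$-robust algorithm has consistency at least $c$.*

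*Proof.* The second inequality in (3) says exactly that $\mathrm{ALG}\le R\cdot\mathrm{OPT}$ if the input ends now. So safety implies robustness, and robustness implies that inequality.

Suppose the algorithm is $R$-robust, and let $\beta$ be the infimum of the budget over all histories. The second inequality in (3) shows that $\beta$ is finite. Take a history with budget $b$ and any prediction. Appending a finite gap $g$ leaves a budget of at least $\beta$, so
$$C(g)\le b-\beta+R\min\{g,1\}.$$
Lemma 4.1 and the second inequality in (3) give $K(b-\beta)\le C(\infty)\le b+K(0)$. Letting $b\to\beta$ shows that $\beta\ge0$. The displayed inequality now gives the first part of (3), and $C(\infty)\ge K(b-\beta)\ge K(b)$.

For the last claim, use a single packet with the correct prediction $y_1=\infty$. □

## 5 Budget$(\lambda)$: An Optimal Deterministic Algorithm

Let $\lambda\in(0,1)$, $r=1/\lambda$ and $R=1+1/\lambda$. In the deterministic setting,
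$$D=1/\lambda-\lambda,\qquad c=\max\{1,\lambda(1+\lambda)\}.$$
Define the increasing functions $\theta(x)=\sqrt{1+x^2}$ and $h(x)=\theta(x)+x$ on $x\ge0$. They satisfy
$$\theta(x)-x=\frac1{h(x)},\qquad \theta=\frac{h+1/h}{2},\qquad h(3/4)=2,\qquad h\Big(\frac{r-\lambda}2\Big)=r.$$

The algorithm keeps an *error level* $\delta_j$. It starts at the value with $h(\delta_1)=\min\{c,r\}$ and is updated by $\delta_{j+1}=\max\{\delta_j,|y_j-g_j|\}$. Write $\theta_j=\theta(\delta_j)$.

**Budget$(\lambda)$ Algorithm.** At arrival $j$, apply the first rule that fits.

1. If $b_j<D$ or $y_j=\infty$, set the short alarm with budget $b_j$.
2. If $\delta_j>3/4$, set the classical alarm $\tau=1$.
3. If $y_j\ge\theta_j$, set the short alarm with budget $b_j$.
4. Otherwise, set the long alarm $\tau=1/\lambda$.

The algorithm stores two numbers and performs a constant number of operations per packet.

### 5.1 Competitive Analysis of Budget$(\lambda)$

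Let
$$\eta_\lambda=\min\Big\{\frac{1-\lambda^2}{2\lambda},\ \frac1{1+\lambda}\Big\}.$$
Both terms exceed $1-\lambda$.

**Theorem 5.1.** *For every $\lambda\in(0,1)$, Budget$(\lambda)$ satisfies*

$$CR(\eta)\le\begin{cases}\max\big\{\lambda(1+\lambda),\ \min\{2,\ \eta+\sqrt{1+\eta^2}\}\big\}&\text{if }\eta\le\eta_\lambda,\\ 1+1/\lambda&\text{otherwise.}\end{cases}$$

Since $h(\eta)\le1/(1-\eta)$ for $\eta<1$, and the first line is at most $2$, this is strictly smaller than (1) for all $\eta\le\eta_\lambda$.

*Proof.* The classical and long alarms have $C(g)=g$ for $g\le1$ and $C(\infty)\le R$. They are therefore safe when $b_j\ge D$. Short alarms are safe at any nonnegative budget, and a safe alarm leaves a nonnegative budget. By Lemma 4.2, the algorithm is $R$-robust.

Now fix an input of error at most $\eta\le\eta_\lambda$, and put
$$\delta=\max\{\delta_1,\eta\},\qquad m=h(\delta),\qquad k=\max\{1,c\lambda\}.$$
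Then $\delta_j\le\delta$ for all $j$, and $m\le r$, and $k\le c$.

**Step 1: The budget.** We show by induction that $D=b_1\le\dots\le b_n$, and that $K(b_{j+1})\le k$ after any short alarm with $j<n$. Let $j<n$ and assume $b_j\ge D$, so rule 1 does not apply.

A classical alarm does not decrease the budget, since $R\ge2$. For a long alarm, $g_j<\theta_j+\eta\le m\le r$. The alarm does not ring, and
$$\mathrm{ALG}(j)=g_j\le m\cdot\mathrm{OPT}(j). \tag{4}$$
Again the budget does not decrease.

For a short alarm, put $o=\mathrm{OPT}(j)\ge\min\{1,\theta_1-\eta\}$. The cost is at most $K(b_j)\le c$, so $b_{j+1}\ge b_j+Ro-c$. If $c=1$, then $Ro\ge R(1-\eta)\ge1$ because $\eta\le1/(1+\lambda)$, and both claims follow.

If $c>1$, then $K(D+x)=\max\{1,c-\lambda x\}$ for $x\ge0$. Both claims then follow from
$$c-\lambda(Ro-c)=(1+\lambda)(c-o)\le k, \tag{5}$$
which also implies $Ro\ge c$. We check (5) in two cases.

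- *Case $c\ge r$.* Here $\eta\le\delta_1$, so $o\ge\theta_1-\delta_1=\lambda$. Hence $(1+\lambda)(c-o)\le(1+\lambda)\lambda^2=c\lambda$.
- *Case $1<c<r$.* Here $c\lambda<1$, that is, $\lambda^2<1/(1+\lambda)$. If $o=1$, then $(1+\lambda)(c-o)=c\lambda+\lambda^2-1\le1$. Otherwise, using $1/c=1/\lambda-1/(1+\lambda)$,
$$o\ge\frac{c+1/c}2-\frac{1/\lambda-\lambda}2=c-\frac12\Big(\lambda^2+\frac1{1+\lambda}\Big)\ge c-\frac1{1+\lambda}.$$

This completes the induction. Consequently the first short alarm costs at most $c$, and every later one costs at most $k$. The last alarm is short, since $y_n=\infty$.

**Step 2: Paying for a new largest error.** For a short alarm with $j<n$, we have $g_j\ge\theta_j-\delta_{j+1}$, and the right side is at most $1$. Therefore
$$\mathrm{OPT}(j)\ge\theta_j-\delta_{j+1}=\frac1{h(\delta_{j+1})}-(\theta_{j+1}-\theta_j). \tag{6}$$
The last term is nonnegative and telescopes over the input.

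**Step 3: Errors $\eta\le3/4$.** Since $h(\delta_1)\le c<2$, rule 2 never applies. Let $F=\max\{c,h(\eta)\}\le2$. If $c\le r$, then $m=F$ and $k=1$. If $c>r$, then $m=r$, $F=c$ and $k=c/r$. In both cases $F=km$.

By (4), long alarms cost at most $F\cdot\mathrm{OPT}(j)$. If there are $N$ short alarms, together they cost at most $c+(N-1)k$. Charge $c$ to the last gap, where $\mathrm{OPT}(n)=1$, and charge $k$ to each other gap with a short alarm. For these gaps, (6) gives $k-F\cdot\mathrm{OPT}(j)\le F(\theta_{j+1}-\theta_j)$. Summing,
$$\mathrm{ALG}-F\cdot\mathrm{OPT}\le c-F+F\big(\theta(\delta)-\theta_1\big).$$
If $\delta=\delta_1$, the right side is at most $0$. Otherwise $h(\delta_1)<m\le r$, so $h(\delta_1)=c$ and $h(\delta)=F$. Then
$$F\big(\theta(\delta)-\theta_1\big)=(F-c)\,\frac{F-1/c}{2}\le F-c,$$
and the right side is again at most $0$.

**Step 4: Errors $\eta>3/4$.** Now $3/4<\eta\le1/(1+\lambda)$, so $\eta<1$, $\lambda<1/3$ and $c=k=\theta_1=1$. By Step 3, we may assume that some prediction has error above $3/4$. Let $p<n$ be the first such index, so $\theta_p\le5/4$. Put $X_j=\mathrm{ALG}(j)-2\,\mathrm{OPT}(j)$.

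- For $j<p$, a long alarm has $g_j\le2$ and $X_j\le0$. A short alarm has $X_j\le2(\theta_{j+1}-\theta_j)$ by (6). These terms sum to at most $2\theta_p-2$.
- If alarm $p$ is short, then $\mathrm{OPT}(p)\ge\theta_p-1$ and $X_p\le3-2\theta_p$. If it is long, then $\mathrm{ALG}(p)=g_p\le9/4$ and $X_p\le1/4\le3-2\theta_p$.
- For $p<j<n$, the alarm is classical and $X_j\le0$.
- Finally, $X_n=-1$.

The total is at most $0$, so $\mathrm{ALG}\le2\,\mathrm{OPT}$. □

The next bound holds for every algorithm, including one designed for a particular $\eta$.

**Theorem 5.2.** *For $\lambda\in(0,1]$ and $\eta\ge0$, every deterministic $(1+1/\lambda)$-robust algorithm satisfies*
$$CR(\eta)\ge\max\big\{\lambda(1+\lambda),\ \min\{2,\ \eta+\sqrt{1+\eta^2}\}\big\}.$$

*Proof.* Lemma 4.2 gives $CR(\eta)\ge CR(0)\ge c$. For the other term, monotonicity lets us assume $\eta\le3/4$. Write $h=h(\eta)\le2$. The adversary repeatedly predicts $\theta(\eta)$, which permits any gap in $[1/h,h]$.

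If the alarm is $\tau<1$, the adversary chooses $g=\max\{1/h,(1+\tau)/2\}>\tau$, at cost $1+\tau\ge hg$. If $\tau\ge1$, it chooses $g=h$, at cost at least $h$. In either case $\mathrm{ALG}(j)\ge h\cdot\mathrm{OPT}(j)$ and $\mathrm{OPT}(j)\ge1/2$. It then ends the input with a correct prediction. The resulting lower bound on the ratio tends to $h$ as the number of gaps grows. □

**Consistency–Robustness Tradeoff.** Take $\eta=0$ in both theorems, and use the classical alarm for $R=2$.

**Corollary 5.3.** *For $R\ge2$, the least consistency of a deterministic $R$-robust algorithm is $\max\{1,R/(R-1)^2\}$. It equals $1$ exactly when $R\ge(3+\sqrt5)/2$.*

Anonymous (2026, Theorem 5.4) asserts that consistency at most $1+\lambda$ forces robustness at least $1+1/\lambda$. Corollary 5.3 shows that this is false. For instance, consistency $3/2$ does not force robustness $3$. The argument there uses a two-packet input but leaves out the cost of acknowledging the second packet, for both the algorithm and the optimum.

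## 6 Randomized Algorithms

In the randomized setting, the quantities of Section 4 are
$$D=R\Big(1-\ln\frac R{R-1}\Big),\qquad c_{\rm rand}(R)=\begin{cases}D+R\ln\dfrac{R}{D+R-1}&\text{if }D<1,\\ 1&\text{if }D\ge1.\end{cases}$$
The value $D$ increases with $R$. It equals $1$ at $R=1/(1-\Omega)\approx2.310$, where $\Omega e^\Omega=1$.

**Theorem 6.1** (Appendix A.2)**.** *For every $R\ge e/(e-1)$, the least consistency of a randomized $R$-robust algorithm is $c_{\rm rand}(R)$.*

At $R=2$ this is about $1.043$. Running the optimal ski rental strategy on each gap gives $2\ln2\approx1.386$.

For the error-dependent bound, let $\lambda\in(0,1]$, $R=1+1/\lambda$, $c=c_{\rm rand}(R)$ and $\gamma(x)=2/(2-x)$. The error level is now defined by
$$\gamma(\delta_1)=c,\qquad \delta_{j+1}=\max\big\{\delta_j,\ \min\{|y_j-g_j|,1-\lambda\}\big\}.$$

**RandBudget$(\lambda)$ Algorithm.** At arrival $j$, let
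$$q_j=\min\Big\{1,\ \frac{(1+\delta_j-y_j)^+}{\delta_j(2-\delta_j)}\Big\}.$$
When $\delta_j=0$, take $q_j=1$ if $y_j<1$ and $q_j=0$ otherwise. Form the following mixture:

- with probability $q_j$, the long alarm $\tau=\max\{y_j,1\}+1-\lambda$;
- with probability $1-q_j$, the randomized short alarm with budget $b_j$.

Use the mixture if it is safe at $b_j$. Otherwise use the short alarm.

**Theorem 6.2** (Appendix A.1)**.** *RandBudget$(\lambda)$ is $(1+1/\lambda)$-robust and satisfies*
$$CR(\eta)\le\max\Big\{c_{\rm rand}(1+1/\lambda),\ \frac2{2-\eta}\Big\}\qquad\text{for all }\eta\le1-\lambda.$$
*For $\eta\le1/2$, no randomized algorithm of the same robustness has a smaller ratio than the right side. For $1/2<\eta\le1-\lambda$, RandBudget$(\lambda)$ is $1$-consistent, and no $1$-consistent randomized algorithm has a smaller ratio.*

## 7 Limitations for Large Errors

For $\eta>\eta_\lambda$, Theorem 5.1 gives only the robustness bound, and we do not determine the optimal ratio there. The formula in its first line cannot simply be extended.

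**Proposition 7.1** (Appendix A.3)**.**

*(a) No deterministic algorithm has $CR(\eta)\le\min\{2,h(\eta)\}$ for all $\eta\le2$.*

*(b) Suppose $\lambda^2(1+\lambda)>1$, which holds for $\lambda\ge0.755$. Then every deterministic $(1+1/\lambda)$-robust algorithm has $CR(\eta)>\lambda(1+\lambda)$ for all $\eta>\eta_\lambda$. For these $\lambda$, the range in Theorem 5.1 is the largest possible.*

We also leave open the optimal randomized dependence on $\eta$ when $R<2$.

## A Omitted Proofs

Sections A.1 and A.2 use the randomized $K$, $D$ and $c$. When $D\le1$ we have $c-1=\int_D^1\frac{1-x}{x+r}\,dx$, and hence
$$\frac{(1-D)^2}{2R}\le c-1\le\frac{(1-D)^2}{2(D+r)}. \tag{7}$$

### A.1 Proof of Theorem 6.2

We first bound the cost of one gap as if the short alarm cost exactly $1$.

**Lemma A.1.** *Let $0\le\delta\le\delta'<1$, and let $y,g$ be finite with $|y-g|\le\delta'$. Let $q$ be the probability of the long alarm at level $\delta$ and prediction $y$. Put $W=1+q(g-1)$, $\gamma=\gamma(\delta)$ and $\gamma'=\gamma(\delta')$. Then*
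$$W\le\gamma'\min\{g,1\}+\gamma'-\gamma.$$
*If $g\ge1$, then also $W\le1+\delta'$.*

*Proof.* Put $a=1+\delta-y$ and $\Delta=\delta'-\delta$. We have
$$1-a-\Delta\le g\le1+2\delta-a+\Delta,\qquad \gamma-1=\gamma\delta/2,\qquad\gamma'-\gamma=\gamma\gamma'\Delta/2.$$
Also $q=\min\{1,\gamma a^+/(2\delta)\}$ when $\delta>0$.

*Suppose $g\ge1$.* We have $q(2\delta-a)\le\gamma-1$. For $0<a<2\delta$ this follows from $a(2\delta-a)\le\delta^2$, and otherwise the left side is nonpositive. Hence $W\le\gamma+\Delta$. Both claims follow, since $\Delta\le2(\gamma'-\gamma)$ and $\gamma\le1+\delta$.

*Suppose $g<1$.* If $q=1$, then $W=g$ and we are done. Otherwise replace $a$ by $a^+$, which preserves $g\ge1-a-\Delta$. Now either $a=q=0$, or $0<a<2\delta$ and $q=\gamma a/(2\delta)$. In both cases $(\gamma-q)a\le\gamma-1$, again by $a(2\delta-a)\le\delta^2$. Equivalently, $1-qa\le\gamma(1-a)$.

The affine function $W-\gamma'g$ decreases in $g$, so it suffices to check $g=1-a-\Delta$. There,
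$$W+\gamma\le\gamma(2-a)-q\Delta=2+\gamma(\delta-a)-q\Delta,\qquad \gamma'(1+g)=2+\gamma'(\delta-a).$$
It remains to show $(\gamma'-\gamma)(a-\delta)\le q\Delta$. This is clear if $a\le\delta$. If $\delta<a<2\delta$, the left side is at most $\gamma\Delta\cdot a/2\le q\Delta$. □

**Upper bound.** Every alarm used is safe, so the algorithm is $R$-robust.

Since $R\ge2$, we have $D\ge2-2\ln2>0.6$. By (7), $c\le1.05$, and so $\delta_1<0.1$. Since $D>1$ at $R=7/3$,
$$c>1\quad\text{implies}\quad\lambda>3/4\ \text{ and }\ \delta_j\le1/4\text{ for all }j. \tag{8}$$

Fix an input of error at most $\eta\le1-\lambda$. Write $p_j=1-q_j$ and $\gamma_j=\gamma(\delta_j)$, and let $W_j=1+q_j(g_j-1)$ for $j<n$.

Both components of the mixture satisfy the first inequality in (3). If $y_j>1$ and $q_j>0$, then $y_j(1+\delta_j-y_j)\le\delta_j$, so $q_jy_j\le1/(2-\delta_j)$. Together with (8), this shows that
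$$q_j\max\{y_j,1\}+p_j(c-1)\le1$$
in all cases, reading the first term as $0$ when $q_j=0$. Therefore, whenever $K(b_j)\le c$, the mixture has
$$C(\infty)\le3-\lambda\le R. \tag{9}$$
For $j<n$, the long alarm does not ring. So if the mixture is used,
$$\mathrm{ALG}(j)\le q_jg_j+p_jK(b_j)=W_j+p_j\big(K(b_j)-1\big). \tag{10}$$

We show by induction that, for every $j<n$, the mixture is used and
$$\mathrm{ALG}(j)\le W_j+K(b_j)-K(b_{j+1}). \tag{11}$$

*Case $\lambda\le1/2$.* The inequality $\ln(1+\lambda)\le\lambda$ gives $D\ge1/\lambda-\lambda>1$, so $c=\gamma_1=1$. Let $j\le n$ and suppose $\mathrm{ALG}(i)\le W_i$ for all $i<j$. Summing Lemma A.1 and using $\gamma_j\le R$,
$$b_j\ge D-(\gamma_j-1)\ge D-(1-\lambda)\ge1/\lambda-1\ge1.$$
Thus $K(b_j)=1$. Moreover, $3-\lambda\le R-(1-\lambda)\le b_j+R-D$, where the first inequality is equivalent to $(1-\lambda)(1-2\lambda)\ge0$. The mixture is safe by (9), and (10) gives $\mathrm{ALG}(j)\le W_j$ if $j<n$. So all $K(b_j)$ equal $1$, and (11) holds.

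*Case $\lambda>1/2$.* We maintain $b_j\ge D$, which makes the mixture safe by (9). Let $w=c+(1-D)^+$. Then $w\le1.45$, and $w=1$ if $c=1$. Dropping the index $j<n$, we claim
$$R\min\{g,1\}\ge qg+pw. \tag{12}$$
For $g\ge1$, Lemma A.1 bounds the right side by $W+0.45\le1.5+0.45\le R$. For $g<1$, the claim reads $(r+p)g\ge pw$, and we may assume $p>0$.

- If $y\ge1$, then $g\ge\lambda$, so $(r+p)g\ge1+p\lambda\ge1.5p$.
- If $y<1$, the definition of $q$ gives $p\le1/2$ and $y>1-\delta(1-\delta)\ge3/4$. Hence $g\ge\lambda-1/4$ and $rg\ge1/2\ge p$. This suffices if $c=1$. If $c>1$, then (8) gives $g\ge1/2$ and $rg\ge2/3$, so $(r+p)g\ge4p/3+p/2\ge pw$.

By (10) and (12), $b_{j+1}\ge b_j+p_j(1-D)^+\ge b_j+p_j(1-b_j)^+$. In particular $b_{j+1}\ge D$. Since $K$ is convex and nonincreasing with $K(1)=1$, we obtain $K(b_{j+1})-1\le q_j(K(b_j)-1)$. With (10), this is (11).

*Summation.* Let $F=\max\{c,\gamma(\eta)\}\ge\gamma_n$. The last gap has $q_n=0$ and costs $K(b_n)$. Summing (11) and applying Lemma A.1,
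$$\mathrm{ALG}\le\sum_{j<n}W_j+c\le F\sum_{j<n}\mathrm{OPT}(j)+(F-c)+c=F\cdot\mathrm{OPT}.$$

**Lower bounds.** Lemma 4.2 gives the term $c_{\rm rand}$.

For $\eta\le1/2$, predict $1$ for each finite gap, and draw these gaps independently and uniformly from $\{1-\eta,1+\eta\}$. The expected optimum per gap is $1-\eta/2$. Every alarm has expected cost at least $1$:

- an alarm $\tau<1-\eta$ costs $1+\tau$;
- an alarm $\tau\in[1-\eta,1+\eta)$ costs $\frac12(1-\eta)+\frac12(1+\tau)\ge\frac32-\eta\ge1$;
- an alarm $\tau\ge1+\eta$ costs exactly $1$ in expectation.

Long inputs, ended with a correct prediction, give $CR(\eta)\ge2/(2-\eta)$.

If $1/2<\eta\le1-\lambda$, then $\lambda<1/2$ and $c=1$. A $1$-consistent algorithm given $y_1=1+\varepsilon$ must set $\tau=0$ almost surely. On the input with $g_1=1+\varepsilon-\eta$ and $y_2=g_2=\infty$, its ratio is at least $2/(2+\varepsilon-\eta)$. Let $\varepsilon\to0$. □

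### A.2 Proof of Theorem 6.1

The lower bound is Lemma 4.2, and Theorem 6.2 gives the upper bound for $R\ge2$. Let $e/(e-1)\le R<2$, so that $r<1$, $0\le D<1$ and $1<c\le R$.

It suffices to construct, for each $y\in(0,1)$, an alarm that is safe at $D$ and has $C(y)\le cy$. The algorithm uses this alarm when $b_j\ge D$ and $0<y_j<1$, and the short alarm otherwise. All its alarms are safe. With perfect predictions, induction gives $b_j\ge D$ and $\mathrm{ALG}(j)\le c\cdot\mathrm{OPT}(j)$ for every $j$.

We use two estimates:
$$R-c=R\ln(1+D/r)\le eD,\qquad E(x):=e^x-1-x\le(e-2)x^2\quad(0\le x\le1).$$

For $p\in[0,G_0(y)]$, consider the distribution function
$$H_p(t)=\begin{cases}\min\{p,G_D(t)\}&\text{if }0\le t<y,\\ G_0(t)&\text{if }t\ge y,\end{cases}\qquad\text{and put}\quad I=\int_0^yH_p(t)\,dt.$$
This alarm agrees with the short alarm of budget $D$ on the quantiles up to $p$, and otherwise waits at least $y$. Waiting is the cheapest action on a gap $g\le y<1$. Hence $C(g)\le D+Rg$ for $g\le y$.

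By (2), $C(y)=p+y-I$. For $g>y$, the cost $C(g)$ equals that of the short alarm of budget $0$ plus $\int_0^yG_0-I$. So the alarm is safe at $D$ if $\int_0^yG_0\le I+D$. A sufficient condition for this is
$$rE(y)\le I+D. \tag{13}$$

If $p=G_0(y)$ gives $C(y)\le cy$, choose that value. Then $H_p\ge G_0$, and the alarm is safe. Otherwise, since $p=0$ gives $C(y)=y$, continuity provides $p<G_0(y)$ with $C(y)=cy$. That is,
$$I=p-(c-1)y. \tag{14}$$
We verify (13) for this $p$.

*Case $p\ge D$.* Put $B=D+r$, write $p=Be^s-r$ with $s\in[0,y]$, and let $d=y-s$. Integration gives $I=p-D-ry+Be^sd$. By (14),
$$Bd\le Be^sd=D+(R-c)y\le(1+e)D.$$
Substituting for $I$ and $p$ turns (13) into $re^d\le B(1+d)$, or equivalently $BE(d)\le De^d$. This holds because $(e-2)(1+e)<e$:
$$BE(d)\le(e-2)Bd^2\le(e-2)(1+e)Dd\le D\cdot ed\le De^d.$$

*Case $p<D$.* Here $I=py$, so (14) gives $I=(c-1)y^2/(1-y)$. If $y\le0.7$, write $r=(c-1)+(R-c)$. Since $0.49\,e(e-2)<1$,
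$$rE(y)\le(c-1)y^2+e(e-2)Dy^2\le I+D.$$
If $y>0.7$, put $u=y^2/(4(1-y))$. By (7) and completing the square,
$$I+D\ge u(1-D)^2+D\ge1-\frac1{4u}\ge1-2.05(1-y)\ge0.72y^2\ge rE(y).$$
The fourth inequality holds at $y=0.7$ and $y=1$, and hence between them by convexity. □

### A.3 Proof of Proposition 7.1

**(a)** Suppose such an algorithm exists. After a history, let $v=1+\sum_i(2\,\mathrm{OPT}(i)-\mathrm{ALG}(i))$. Ending the input with a correct prediction shows that $v\ge0$ whenever the error so far is at most $2$.

Start with $y_1=17/16$. Consistency $1$ forces $\tau=0$. Choose $g_1=3/8$, so that $v=3/4$. From now on predict $19/16$.

While $v\le3/4$, the alarm must satisfy $\tau\le7/4$. Otherwise the gap $3$, whose error is below $2$, would cost more than $11/4$ and make $v$ negative. Choose $g=(1+\tau)/2$ if $\tau<1$, and $g=15/8$ otherwise. Then $\mathrm{ALG}(j)\ge2\,\mathrm{OPT}(j)\ge1$, so $v$ stays at most $3/4$.

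All errors on this input are at most $11/16$. Repeating the step gives $CR(11/16)\ge2>h(11/16)$, a contradiction.

**(b)** Use the deterministic $K$, $D$ and $c$. Here $c=\lambda(1+\lambda)>r$ and $\eta_\lambda=(r-\lambda)/2$. Predict $y_1=(r+\lambda)/2$. For $\eta>\eta_\lambda$, every gap in some open interval containing $[\lambda,r]$ is permitted. Lemma 4.2 gives $c\le1+\tau\le R$ for the first alarm.

If $\tau<\lambda$, choose $g_1\in(\tau,\lambda)$ close to $\lambda$. Otherwise choose $g_1$ slightly above $\tau$, noting that $(1+\tau)/\min\{\tau,1\}\ge2>1+\lambda$. In both cases $\mathrm{ALG}(1)>(1+\lambda)\mathrm{OPT}(1)$.

End the input with a correct prediction. By Lemma 4.2,
$$\mathrm{ALG}(2)\ge K(b_2)\ge c-\lambda\big(R\cdot\mathrm{OPT}(1)-\mathrm{ALG}(1)\big).$$
Therefore
$$\mathrm{ALG}\ge c+(1+\lambda)\big(\mathrm{ALG}(1)-\mathrm{OPT}(1)\big)>c+c\cdot\mathrm{OPT}(1)=c\cdot\mathrm{OPT}.$$
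Since $h(\eta_\lambda)=r<c$, the first line of Theorem 5.1 would still equal $c$ just beyond $\eta_\lambda$. So the range cannot be enlarged. □
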